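\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\DeclareMathOperator{\ldeg}{ldeg}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A locality-based characterization of coded computation for affine-invariant function classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded computation evaluates a function at $k$ inputs using workers of which up to $s$ may straggle. It aims to use fewer than the $k(s+1)$ workers of replication. Most exact schemes are for polynomials. Rudow, Rashmi, and Guruswami modeled the problem for arbitrary function classes through the locality of codes. Their model raises two questions: does local recovery always lead to an efficient scheme, and which functions beyond polynomials can be coded?

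We answer both questions for classes of functions from $\F_q^m$ to a finite alphabet that are closed under affine substitutions. The class, the encoder, and the decoder may all be nonlinear. Suppose that such a class saves even one worker over replication, for $s_0$ stragglers and some number $k_0\le m+1$ of inputs. We prove that it then has bounded locality, that the indicators of the level sets of its functions are polynomials of bounded degree, and that \textit{$O(k+s)$ workers suffice for all $k$ and $s$}. The constants are not explicit, but they depend only on $q$, $s_0$, and the alphabet size. For fixed linear encoders with input-independent decoders, the last two conclusions hold for every class and every $k_0$. Finally, we show that any Boolean class on $n$ points for which $1.03k$ workers tolerate one straggler has at most $\sum_{i<k}\binom{n}{i}$ members.
\end{abstract}

\section{Introduction}

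A distributed computation is delayed by its slowest servers. Running each of $k$ tasks on $s+1$ workers protects against $s$ such stragglers, but multiplies the cost by $s+1$. Coded computation \cite{lee} seeks the same protection at a lower cost by having the workers evaluate the function at encoded inputs.

The approach is well developed for polynomials. Over a large enough field, Lagrange Coded Computing \cite{lcc} evaluates a polynomial of degree $d$ at $k$ points using $(k-1)d+s+1$ workers, so the product $ks$ is replaced by $O(k+s)$. Many workloads are not low degree polynomials, and for these one often settles for learned codes with approximate recovery \cite{parity}.

Rudow, Rashmi, and Guruswami \cite{rrg} gave a model in which exact coded computation can be studied for any function class. They regard the class as a code, and they identify the number of workers with a parameter of this code that they call \textit{computational locality}. They obtained Lagrange Coded Computing from the local recovery of Reed-Muller codes, improved on it by adapting the queries to the inputs, and proposed locality as a route to efficient schemes for other nonlinear functions.

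It is not evident that this route leads anywhere in general. A local recovery rule restores one value from $r$ other values, which costs more than a replica. The savings for polynomials come from passing a single curve through all the inputs, and an arbitrary recovery rule supplies no such curve. In this paper we determine when locality yields efficient coded computation. We make two contributions.

First, we characterize the \textit{affine-invariant} classes that admit coded computation with constant overhead, over any fixed finite field and finite output alphabet. These are the classes closed under affine substitutions of the input, such as any family of models whose first layer is an unrestricted affine map over the field. In dimension $m$ and for at most $m+1$ inputs, we show that large locality makes replication \textit{exactly} optimal. If instead the locality is bounded, then $O(k+s)$ workers suffice for all $k$ and $s$, and the coefficient of $s$ is asymptotically optimal (Theorem~\ref{thm:main}). Hence \textit{a class that saves one worker in this range has schemes with constant overhead}. The main step is a structure theorem: a function with a local recovery rule, however nonlinear, is described exactly by polynomials of bounded degree (Theorem~\ref{thm:structure}). For input oblivious schemes we obtain the same dichotomy with no symmetry assumption and no restriction on the number of inputs (Theorem~\ref{thm:oblivious}).

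Second, we consider adaptive schemes for classes without any symmetry and for any number of inputs. We prove that a Boolean class can tolerate one straggler with $3\%$ overhead only if the $k$ inputs together contain about as many bits as are needed to specify the function (Theorem~\ref{thm:size}). The same holds for overhead below $50\%$ if the scheme is systematic, and below $100\%$ if the class is linear over $\F_2$.

\section{Background and Related Works}

We use the model of \cite{rrg}. Throughout, $[i]$ denotes $\{1,\ldots,i\}$.

\textbf{Setting:} A function class $\Fc$ is a set of functions from a finite domain $\V$ to an alphabet $\Sigma$ of size $a\ge2$. A master holds inputs $X_1,\ldots,X_k\in\V$ and chooses a list of queries $Y_1,\ldots,Y_w\in\V$, with repetitions allowed. Worker $j$ returns $f(Y_j)$ for an unknown $f\in\Fc$, except that up to $s$ workers return nothing. The master must output $f(X_1),\ldots,f(X_k)$. The queries and the decoder may depend arbitrarily on the inputs.

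\begin{definition}[Computational locality \cite{rrg}]
A list $Y_1,\ldots,Y_w$ \textbf{protects} $X\subseteq\V$ against $s$ stragglers if any $f,g\in\Fc$ that differ on $X$ satisfy $f(Y_j)\ne g(Y_j)$ for at least $s+1$ indices $j$. For $1\le k\le|\V|$, the \textbf{computational locality} $L_{k,s}(\Fc)$ is the least $w$ such that every set of $k$ points is protected by a list of length at most $w$.
\end{definition}

Protection is exactly the condition for decoding to be possible, so $L_{k,s}(\Fc)$ is the optimal number of workers. No point ever needs more than $s+1$ copies, and replication gives $L_{k,s}(\Fc)\le k(s+1)$.

When $\V=\F_q^m$, we call a scheme \textit{input oblivious} if $Y_j=\sum_i\alpha_{j,i}X_i$ for a fixed matrix $(\alpha_{j,i})$ over $\F_q$, and the decoder sees only the received values and the identities of the stragglers. It must be correct for all $(X_1,\ldots,X_k)\in\V^k$. This is the input oblivious setting of \cite{lcc,rrg}, except that we allow nonlinear decoders. It is meaningful even when $\Fc$ consists of a single function.

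\subsection{Related Works}

Linear affine-invariant codes with a local constraint are known to lie inside Reed-Muller codes of bounded degree \cite{ks,bss}. For nonlinear affine-invariant locally correctable codes, Bhattacharyya and Gopi \cite{bg} bounded the number of codewords using Gowers norms. Theirs is the closest work to our structure theorem, and the first step of our proof follows their use of these norms. Approximation by polynomials is also central to the testing of affine-invariant properties \cite{bfhhl}. Exact coded computation needs a description that is correct at every point, and to our knowledge this has not been obtained before for nonlinear codes. We reach it by adapting the regularization method of Green and Tao \cite{gt} and Kaufman and Lovett \cite{kl}.

Once the degree is bounded, our scheme combines existing ideas. Cramer, Xing, and Yuan \cite{cxy} used algebraic curves to decode many Reed-Muller symbols at once when the degree is below the field size. Larger degrees require an alphabet reduction that respects multiplication. Randriambololona \cite{ran} gave one for binary codes and products of two codewords, and San-Jos\'e \cite{sj} gave one for higher products. Lemma~\ref{lem:lift} is a reduction of the same kind, which we prove in the form that we need.

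Section~\ref{sec:size} uses a degree reduction argument in the style of Smolensky \cite{smo}, together with an eigenvalue bound for subsets of the cube of the type studied by Friedman and Tillich \cite{ft} and Samorodnitsky \cite{sam}.

\section{Locality of Affine-Invariant Function Classes}

In this section, we define the relevant parameters and state the characterization. Until Section~\ref{sec:size}, the domain is $\V=\F_q^m$, where $m\ge1$ and $q$ is a power of a prime $p$.

\subsection{Preliminaries}

\begin{definition}[Affine invariance]
A class $\Fc$ is \textbf{affine-invariant} if $f\circ A\in\Fc$ for every $f\in\Fc$ and every $\F_q$-affine map $A:\V\to\V$, invertible or not.
\end{definition}

\begin{definition}[Locality and distance]
The \textbf{locality} of an affine-invariant class $\Fc$ is the least $r$ for which there are points $x$ and $z_1,\ldots,z_r\ne x$ and a map $\Phi$ with $f(x)=\Phi(f(z_1),\ldots,f(z_r))$ for all $f\in\Fc$. It is infinite if there is no such $r$. The \textbf{relative distance} $\delta$ is the least fraction of $\V$ on which two distinct members of $\Fc$ differ.
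\end{definition}

By translation, the choice of $x$ does not matter, so $r$ is the usual locality of a code symbol \cite{ghsy}. If $|\Fc|\ge2$, then $r\ge1$.

The alphabet has no algebraic structure, so we measure degree through level sets. We identify $\V$ with a vector space $\F_p^M$. All polynomials on such spaces are over $\F_p$ unless stated otherwise.

\begin{definition}[Level degree]
The \textbf{level degree} $\ldeg f$ of a function $f$ on $\F_p^M$ is the least $d\ge0$ such that, for every value $\sigma$, the indicator $\mathbf 1[f=\sigma]$ is given by a polynomial of degree at most $d$.
\end{definition}

We will use four elementary properties.
\begin{enumerate}
\item[(P1)] Any function of $f_1,\ldots,f_c$ has level degree at most $\sum_i\ldeg f_i$, since its indicators are sums of products of theirs.
\item[(P2)] A polynomial $P$ of degree at most $d$ has level degree at most $(p-1)d$, since $\mathbf 1[P=\sigma]=1-(P-\sigma)^{p-1}$.
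\item[(P3)] An affine substitution does not increase the level degree.
\item[(P4)] A nonzero polynomial function of degree at most $d$ is nonzero on at least a $2^{-d}$ fraction of its domain. This follows from the minimum distance of Reed-Muller codes.
\end{enumerate}

\subsection{Connection Between Locality and Coded Computation}

\begin{theorem}[Locality characterizes coded computation]
\label{thm:main}
Let $\Fc$ be an affine-invariant class of at least two functions $\F_q^m\to\Sigma$, with $|\Sigma|=a$, locality $r$, and relative distance $\delta$.
\begin{enumerate}
\item[(a)] If $r\ge4q^3(s+1)^2$ and $k\le m+1$, then $L_{k,s}(\Fc)=k(s+1)$.
\item[(b)] If $r$ is finite, then $\delta\ge1/r$ and every $f\in\Fc$ has level degree at most a constant $d(q,a,r)$. Moreover, for every $0<\epsilon<1$ there is a constant $C(q,a,r,\epsilon)$ such that for all $k$ and $s$,
\[
L_{k,s}(\Fc)\le C(q,a,r,\epsilon)\,k+\frac{s}{(1-\epsilon)\delta}.
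\]
\item[(c)] For all $k$ and $s$, we have $L_{k,s}(\Fc)\ge(s+1)/(\delta+1/k)$.
\end{enumerate}
\end{theorem}

None of the constants depends on $m$. Part (c) shows that the coefficient of $s$ in part (b) is optimal as $k\to\infty$ and $\epsilon\to0$. Parts (a) and (b) combine as follows.

\begin{corollary}[One saved worker implies constant overhead]
\label{cor:main}
Let $\Fc$ be as in Theorem~\ref{thm:main}. If $L_{k_0,s_0}(\Fc)<k_0(s_0+1)$ for some $k_0\le m+1$, then $L_{k,s}(\Fc)\le C(k+s)$ for all $k$ and $s$. The constant $C$, the locality, and the level degrees are bounded in terms of $q$, $a$, and $s_0$ alone.
\end{corollary}

\begin{IEEEproof}
Part (a) gives $r<4q^3(s_0+1)^2$. Apply part (b) with $\epsilon=1/2$, and take the largest constants over these finitely many values of $r$.
\end{IEEEproof}

Some restriction on $k$ is needed in part (a): any linear class of dimension less than $k$ saves workers by replicating an information set. In the input oblivious setting, both this restriction and the symmetry assumption can be removed.

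\begin{theorem}[Input oblivious schemes]
\label{thm:oblivious}
For all $q$, $a$, and $s_0$ there are constants $d$ and $C$ with the following property. Let $\Fc$ be any class of functions $\F_q^m\to\Sigma$ with $|\Sigma|=a$. Suppose that for some $k_0$ it has an input oblivious scheme for $k_0$ inputs and $s_0$ stragglers with fewer than $k_0(s_0+1)$ workers. Then every $f\in\Fc$ has level degree at most $d$, and for all $k$ and $s$ the class has an input oblivious scheme with at most $C(k+s)$ workers.
\end{theorem}

For example, the majority of an odd number $m$ of bits has degree at least $m/2$ over $\F_2$. For fixed $s_0$ and large $m$, no input oblivious scheme over $\F_2$ saves a worker for this function, however many inputs it processes.

We prove these theorems in three steps. Saving a worker forces locality (Section~\ref{sec:lower}), locality forces low degree (Section~\ref{sec:structure}), and low degree gives an efficient scheme (Section~\ref{sec:scheme}).

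\section{From Coded Computation to Locality}
\label{sec:lower}

A scheme that beats replication must recover some input from other points. The number of these points can grow with $k$. The next lemma collapses them into a space whose size does not depend on $k$, while keeping the input apart from them.

\begin{lemma}
\label{lem:fold}
Let $x_1,\ldots,x_k$ be linearly independent vectors in a finite $\F_q$-vector space $U$, and let $y_1,\ldots,y_w\in U$ with $w<k(s+1)$. There are an index $i$ and a linear map $\pi:U\to\F_q^t$, with $q^t<4q^3(s+1)^2$, such that $\pi(x_i)=(1,0,\ldots,0)$ and $\pi(y_j)$ is a nonzero multiple of $\pi(x_i)$ for at most $s$ indices $j$.
\end{lemma}

\begin{IEEEproof}
Call $x_i$ \textit{light} if at most $s$ entries $y_j$ are nonzero multiples of it, and let $k'$ be the number of light vectors. Let $Z$ be the set of those $y_j$ that are not a multiple of any $x_i$. Then
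\[
|Z|\le w-(k-k')(s+1)<k'(s+1).
\]

Put $\gamma=1/(2(s+1))$, and let $t'$ be the least integer with $q^{-t'}\le\gamma^2$. Form a set $S$ by including each light vector independently with probability $\gamma$. Given $S$, choose a uniformly random linear map $\phi:U\to\F_q^{t'}$ that vanishes on $S$. Let $Z_0=Z\cap\ker\phi$.

If $z\in Z$ lies in the span of $x_1,\ldots,x_k$, then its expansion involves at least two of them. Hence each $z\in Z$ lies in the span of $S$ with probability at most $\gamma^2$. When it does not, $\phi(z)$ is uniform. Therefore
\[
\E|Z_0|\le2\gamma^2|Z|<\gamma k'=\E|S|.
\]
Fix an outcome with $|Z_0|<|S|$. Some $x_i\in S$ lies outside the span of $Z_0$, so there is a linear functional $u$ with $u(x_i)=1$ that vanishes on $Z_0$. There is also a linear functional $u'$ with $u'(x_i)=0$ and $u'(x_{i'})=1$ for all $i'\ne i$. Set $\pi=(u,u',\phi)$ and $t=t'+2$, so that $q^t<q^3\gamma^{-2}$.

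Suppose $\pi(y_j)$ is a nonzero multiple of $\pi(x_i)$. Then $u(y_j)\ne0$ and $\phi(y_j)=0$, so $y_j\notin Z$. Thus $y_j$ is a nonzero multiple of some $x_{i'}$, and $u'(y_j)=0$ forces $i'=i$. Since $x_i$ is light, there are at most $s$ such indices $j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a) and (c)]
For (a), take affinely independent inputs $X_1,\ldots,X_k$, and suppose that they are protected by $w<k(s+1)$ queries. Apply Lemma~\ref{lem:fold} to the vectors $(1,X_i)$ and $(1,Y_j)$. The map $y\mapsto\pi(1,y)$ is affine, and its image has dimension at most $m$. Embedding this image in $\V$ gives an affine map $A:\V\to\V$ with $|A(\V)|\le q^t<r$, such that $A(Y_j)=A(X_i)$ for at most $s$ indices $j$.

By the definition of $r$, there are $f,g\in\Fc$ that differ at $A(X_i)$ and agree on the rest of $A(\V)$. Then $f\circ A$ and $g\circ A$ belong to $\Fc$, differ at $X_i$, and differ on at most $s$ queries. This is a contradiction.

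For (c), let $w$ queries protect $k$ distinct inputs. Some input $X_i$ is queried at most $w/k$ times. Take $f,g\in\Fc$ at relative distance $\delta$ and a point $z$ at which they differ. Let $A$ be a uniformly random invertible affine map with $A(X_i)=z$. For $Y_j\ne X_i$, the point $A(Y_j)$ is uniform in $\V\setminus\{z\}$, so $f\circ A$ and $g\circ A$ differ at $Y_j$ with probability at most $\delta$. They must always differ on at least $s+1$ queries. Taking expectations gives $s+1\le w/k+\delta w$.
\end{IEEEproof}

Both of our settings lead to the same kind of functional equation.

\begin{definition}[Recovery identity]
Let $\ell_1,\ldots,\ell_r$ be $\F_q$-linear forms in variables $x,h_1,\ldots,h_t$, each with a nonzero coefficient on some $h_j$. Let $\Phi:\Sigma^r\to\Sigma$. A function $f:\V\to\Sigma$ satisfies the corresponding \textbf{recovery identity} of length $r\ge1$ if
\begin{equation}
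\label{eq:identity}
f(x)=\Phi\big(f(\ell_1(x,h)),\ldots,f(\ell_r(x,h))\big)\qquad\text{for all }x\in\V,\ h\in\V^t.
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:identity}
\begin{enumerate}
\item[(a)] The members of an affine-invariant class of finite locality $r\ge1$ satisfy a common recovery identity of length $r$.
\item[(b)] A nonconstant function with an input oblivious scheme using fewer than $k(s+1)$ workers satisfies a recovery identity of length less than $4q^3(s+1)^2$.
\item[(c)] Two distinct solutions of the same recovery identity of length $r$ differ on at least a $1/r$ fraction of $\V$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) After a translation, the recovery rule reads $f(0)=\Phi(f(z_1),\ldots,f(z_r))$ with all $z_i\ne0$. Apply it to $f\circ A$, where $A(z)=x+\sum_{j=1}^mz^{(j)}h_j$ and $z^{(j)}$ is the $j$th coordinate of $z$.

(b) Apply Lemma~\ref{lem:fold} to the standard basis $e_1,\ldots,e_k$ of $\F_q^k$ and the rows $\alpha_1,\ldots,\alpha_w$ of the encoding matrix. Given $x,h_1,\ldots,h_{t-1}\in\V$, let $T:\F_q^t\to\V$ be the linear map that sends the standard basis to these points. Run the scheme on the inputs $T\pi(e_1),\ldots,T\pi(e_k)$. The $i$th input is $x$, and the queries are $T\pi(\alpha_j)$. Let the stragglers be the workers for which $\pi(\alpha_j)$ is a nonzero multiple of $\pi(e_i)$. Every other query is either zero or a form involving some $h_j$, and there are fewer than $q^t$ distinct such forms. The decoder gives \eqref{eq:identity}, with the constant $f(0)$ absorbed into $\Phi$.

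(c) For fixed $x$ and uniform $h$, each $\ell_i(x,h)$ is uniform in $\V$. If two solutions differ at $x$, then for every $h$ they differ at one of these $r$ points. The union bound completes the proof.
\end{IEEEproof}

\section{From Locality to Low Degree}
\label{sec:structure}

In this section, we prove the structure theorem.

\begin{theorem}[Locally recoverable functions have low degree]
\label{thm:structure}
For all $q$, $a$, and $r$ there is a constant $d(q,a,r)$ such that every function $\F_q^m\to\Sigma$ with $|\Sigma|=a$ that satisfies a recovery identity of length $r$ has level degree at most $d(q,a,r)$.
\end{theorem}

We first approximate $f$ by a function of bounded level degree. This is not enough by itself: the indicator of a point is very close to zero, yet has maximal degree. We therefore construct a second approximation whose error is small \textit{compared to its own degree}. Such an approximation must satisfy the recovery identity exactly, and hence must equal $f$.

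We use two published theorems. The Gowers norm of $u:\F_p^M\to\mathbb R$ is defined by
\[
\|u\|_{U^r}^{2^r}=\E_{x,z_1,\ldots,z_r}\prod_{I\subseteq[r]}u\Big(x+\sum_{i\in I}z_i\Big),
\]
and is nondecreasing in $r$. The first fact is the inverse theorem for this norm, combined with the classification of non-classical polynomials from the same paper.

\begin{fact}[Tao and Ziegler \cite{tz}]
\label{fact:tz}
For every prime $p$, integer $r\ge1$, and $\theta>0$ there is $c>0$ such that the following holds for all $M$. If $u:\F_p^M\to[-1,1]$ has $\|u\|_{U^{r+1}}\ge\theta$, then
\[
\big|\E_x\,u(x)\exp(-2\pi\mathrm i\,N(x)/p^r)\big|\ge c
\]
for some polynomial $N$ of degree at most $r$ with nonnegative integer coefficients, evaluated on the representatives $\{0,\ldots,p-1\}^M$.
\end{fact}

\begin{fact}[Kaufman and Lovett \cite{kl}]
\label{fact:kl}
Let $\omega=\exp(2\pi\mathrm i/p)$. If a polynomial $P$ over $\F_p$ of degree at most $d$, where $d\ge1$, has $|\E\,\omega^{P}|\ge\theta>0$, then $P$ is a function of at most $K(p,d,\theta)$ polynomials of degree at most $d-1$. The bound does not depend on the number of variables.
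\end{fact}

\subsection{A First Approximation}

\begin{lemma}
\label{lem:approx}
If $f$ satisfies \eqref{eq:identity}, then there is $g_0:\V\to\Sigma$ with $\Pr[f\ne g_0]\le1/(4r)$ whose level degree is bounded in terms of $p$, $a$, and $r$.
\end{lemma}

\begin{IEEEproof}
We first recall the generalized von Neumann inequality: for real functions $u$ and $|b_i|\le1$,
\begin{equation}
\label{eq:gvn}
\Big|\E_{x,h}\,u(x)\prod_{i=1}^rb_i(\ell_i(x,h))\Big|\le\|u\|_{U^r}.
\end{equation}
To see this, choose $v_i\in\F_q^{1+t}$ with first coordinate $1$ and $\ell_i(v_i)=0$. This is possible because $\ell_i$ involves some $h_j$. Replace $(x,h)$ by $(x,h)+\sum_iv_iz_i$ for independent uniform $z_i\in\V$. Now $u$ is evaluated at $x+z_1+\cdots+z_r$, and the $i$th factor does not depend on $z_i$. For fixed $(x,h)$, $r$ applications of Cauchy-Schwarz remove these factors and give \eqref{eq:gvn}.

Let $F_\sigma=\mathbf 1[f=\sigma]$, regarded as a real function. By \eqref{eq:identity},
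\[
F_\sigma(x)=\sum_{\tau\in\Phi^{-1}(\sigma)}\prod_{i=1}^rF_{\tau_i}(\ell_i(x,h)).
\]
Hence $|\E[uF_\sigma]|\le a^r\|u\|_{U^{r+1}}$ for every real $u$. For a partition $\mathcal B$ of $\V$, put $u_\sigma=F_\sigma-\E[F_\sigma\mid\mathcal B]$. Then
\[
\E[u_\sigma^2]=\E[u_\sigma F_\sigma]\le a^r\|u_\sigma\|_{U^{r+1}}.
\]

Start with the trivial partition, for which $\sum_\sigma\E[u_\sigma^2]\le1$. While this sum exceeds $1/(4r)$, some $u_\sigma$ has norm at least $1/(4ra^{r+1})$ in $U^{r+1}$. Fact~\ref{fact:tz} gives a polynomial $N$ with correlation at least $c=c(p,a,r)$. Refine $\mathcal B$ by the value of $N\bmod p^r$. The projection of $u_\sigma$ onto the new partition has mean square at least $c^2$, so the sum decreases by at least $c^2$. The process stops within $c^{-2}$ steps.

Let $g_0$ take a most frequent value of $f$ on each cell. On a cell with frequencies $\beta_\sigma$, the error is $1-\max_\sigma\beta_\sigma\le\sum_\sigma\beta_\sigma(1-\beta_\sigma)$. Thus $\Pr[f\ne g_0]\le\sum_\sigma\E[u_\sigma^2]\le1/(4r)$.

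It remains to bound the level degree. Each monomial of $N$ takes nonnegative integer values and depends on at most $r$ coordinates. So $N$ is a sum of $\{0,1\}$-valued functions, each depending on at most $r$ coordinates. By Lucas's theorem, the $j$th base $p$ digit of $N$ is $\binom{N}{p^j}\bmod p$. This is the elementary symmetric polynomial of degree $p^j$ in those functions, and so has degree at most $p^jr(p-1)$. The function $g_0$ depends only on the digits $j<r$ of at most $c^{-2}$ polynomials $N$. Now apply (P1) and (P2).
\end{IEEEproof}

\subsection{Regularity Relative to the Input}

The next lemma concerns the distribution of a low degree function $R(x,h)$ when $x$ is fixed and $h$ is random. On average, this distribution is determined by a low degree function of $x$, up to an error that may be prescribed in terms of that degree.

\begin{lemma}
\label{lem:regular}
Fix $p$, $a$, $D\ge1$, and a function $\eta:\mathbb Z_{\ge0}\to(0,1)$. There is a constant $e_{\max}$ with the following property. Let $\V$ and $H$ be finite $\F_p$-vector spaces, and let $R:\V\times H\to\Sigma$ have level degree at most $D$. Write $\mu_x$ for the distribution of $R(x,h)$ with $h$ uniform. Then there are $e\le e_{\max}$ and a map $x\mapsto\nu_x$ of level degree at most $e$, whose values are distributions on $\Sigma$, such that
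\[
\E_x\|\mu_x-\nu_x\|_1\le\eta(e).
\]
\end{lemma}

\begin{IEEEproof}
We maintain a representation
\[
R(x,h)=\Gamma\big(A_1(x),\ldots,A_b(x),B_1(x,h),\ldots,B_c(x,h)\big),
\]
where $\Gamma:\F_p^{b+c}\to\Sigma$, the $A_i$ are polynomials of degree at most $D$, and each polynomial $B_i$ carries a degree bound $d_i\in[D]$. Initially $b=0$ and the $B_i$ are the $a$ indicators of $R$, with $d_i=D$. Put $e=b(p-1)D$. Call the representation \textit{regular} if
\begin{equation}
\label{eq:regular}
\E_x\big|\E_h\,\omega^{\lambda\cdot B(x,h)}\big|^2\le\big(\eta(e)p^{-c}\big)^2\qquad\text{for all }\lambda\in\F_p^c\setminus\{0\}.
\end{equation}

Suppose \eqref{eq:regular} fails for $\lambda$. Among the indices with $\lambda_i\ne0$, choose $i$ with the largest $d_i$. The left side of \eqref{eq:regular} equals $\E\,\omega^P$ for
\[
P(x,h,h')=\lambda\cdot B(x,h)-\lambda\cdot B(x,h'),
\]
which has degree at most $d_i$. By Fact~\ref{fact:kl}, $P$ is a function of polynomials of degree at most $d_i-1$. Their number is bounded in terms of $b$, $c$, and the fixed parameters. Setting $h'=0$ shows that $\lambda\cdot B(x,h)$ is a function of their restrictions and of $\lambda\cdot B(x,0)$. We may therefore replace $B_i$ by these restrictions, each with degree bound $d_i-1$, and append $\lambda\cdot B(x,0)$ to the list of the $A_j$. If $d_i=1$, the restrictions are constants and are dropped.

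Let $c_j$ count the polynomials $B_i$ with $d_i=j$. Each step decreases $(c_D,\ldots,c_1)$ lexicographically, so there is no infinite sequence of steps. Moreover, each tuple $(b,c_D,\ldots,c_1)$ has only finitely many possible successors, regardless of $\V$, $H$, and $R$. By K\"onig's lemma, the tree of possible sequences of tuples is finite. We thus reach a regular representation with $e\le e_{\max}(p,a,D,\eta)$.

Let $\nu_x$ be the distribution of $\Gamma(A(x),\xi)$ for uniform $\xi\in\F_p^c$. It is a function of $A(x)$, so $x\mapsto\nu_x$ has level degree at most $e$. By Fourier inversion, the $\ell_1$ distance between the distribution of $B(x,h)$ and the uniform one is at most $\sum_{\lambda\ne0}|\E_h\,\omega^{\lambda\cdot B(x,h)}|$. This also bounds $\|\mu_x-\nu_x\|_1$. By \eqref{eq:regular} and Cauchy-Schwarz, its average over $x$ is at most $\eta(e)$.
\end{IEEEproof}

\subsection{From Approximation to Equality}

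\begin{IEEEproof}[Proof of Theorem~\ref{thm:structure}]
Take $g_0$ from Lemma~\ref{lem:approx}, and apply the recovery rule to it:
\[
R(x,h)=\Phi\big(g_0(\ell_1(x,h)),\ldots,g_0(\ell_r(x,h))\big).
\]
By (P1) and (P3), $\ldeg R\le D$ for some $D=D(p,a,r)\ge1$. For fixed $x$, each $\ell_i(x,h)$ is uniform. Hence, by \eqref{eq:identity} and the union bound,
\begin{equation}
\label{eq:majority}
\Pr_h[R(x,h)=f(x)]\ge3/4\qquad\text{for every }x\in\V.
\end{equation}

Apply Lemma~\ref{lem:regular} with
\[
\eta(e)=\frac{2^{-(r+1)e}}{4(r+1)}.
\]
Let $g(x)$ be the most likely value under $\nu_x$, with ties broken in a fixed order. Then $\ldeg g\le e$. If $\|\mu_x-\nu_x\|_1<1/2$, then \eqref{eq:majority} shows that $\nu_x$ gives $f(x)$ probability greater than $1/2$, so $g(x)=f(x)$. Markov's inequality gives $\Pr[f\ne g]\le2\eta(e)$.

Consider the set of pairs $(x,h)$ at which $g$ violates \eqref{eq:identity}. By (P1) and (P3), its indicator is a polynomial of degree at most $(r+1)e$. At such a pair, $f$ and $g$ differ at one of the $r+1$ points of the identity. The set therefore has density at most
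\[
2(r+1)\eta(e)<2^{-(r+1)e}.
\]
By (P4) it is empty, so $g$ satisfies the same recovery identity as $f$. Since $2\eta(e)<1/r$, Lemma~\ref{lem:identity}(c) gives $f=g$. Hence $\ldeg f\le e_{\max}$.
\end{IEEEproof}

\section{From Low Degree to Coded Computation}
\label{sec:scheme}

The degree given by Theorem~\ref{thm:structure} may far exceed $q$, and the workers can evaluate $f$ only on $\V$. We therefore cannot simply send them points of a curve over a larger field. In Section~\ref{sec:lift}, we simulate one such point by a bounded number of queries in $\V$. In Section~\ref{sec:curve}, we use this to construct the scheme.

\subsection{Evaluating over an Extension Field}
\label{sec:lift}

Let $d\ge1$, and let $\K=\F_{p^\kappa}$ with $\kappa\ge d+1$. Write $\Tr(t)=\sum_{j=0}^{\kappa-1}t^{p^j}$ for the trace to $\F_p$, and apply it to vectors coordinatewise. For $P:\F_p^M\to\F_p$ and $z\in\K^M$, define
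\begin{equation}
\label{eq:lift}
\widehat P(z)=P(0)-\sum_{t\in\K\setminus\{0\}}\ \sum_{i=1}^{p-1}t^{-ip^d}\,P(\Tr(tz)).
\end{equation}

\begin{lemma}
\label{lem:lift}
If $P$ has degree at most $d$, then $\widehat P$ is given by a polynomial of degree at most $p^{d+1}$ on $\K^M$, and $\widehat P=P$ on $\F_p^M$.
\end{lemma}

\begin{IEEEproof}
The sum $-\sum_{t\ne0}t^N$ equals $1$ if $p^\kappa-1$ divides $N$, and equals $0$ otherwise. Since $0<ip^d<p^\kappa-1$, the lemma holds for constants. By linearity, we may assume that $P=x_{n_1}\cdots x_{n_b}$ with $1\le b\le d$, where indices may repeat. Expanding the traces shows that $\widehat P(z)$ is the sum of the monomials $z_{n_1}^{p^{j_1}}\cdots z_{n_b}^{p^{j_b}}$, with $0\le j_1,\ldots,j_b<\kappa$, for which
\begin{equation}
\label{eq:cong}
p^{j_1}+\cdots+p^{j_b}\equiv ip^d\pmod{p^\kappa-1}\qquad\text{for some }i\in[p-1].
\end{equation}

We claim that \eqref{eq:cong} is an equality of integers, which proves the degree bound. Place $b$ tokens at positions $j_1,\ldots,j_b$ of the cycle $\mathbb Z/\kappa\mathbb Z$. Whenever $p$ tokens share a position, merge them into one token at the next position. This preserves the sum modulo $p^\kappa-1$, and it happens at most $d-1$ times. The final configuration is the base $p$ expansion of an integer in $[p^\kappa-1]$, which must be $ip^d$. So all final tokens are at position $d$, and every token that ever occurs is at a position in $[d]$. In particular, no merge wraps around to position $0$. Thus every merge preserves the sum as an integer, and the claim follows.

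For $x\in\F_p^M$ we have $P(\Tr(tx))=\Tr(t)^bP(x)=\Tr(t)^{b'}P(x)$, where $b'\in[p-1]$ and $b'\equiv b\pmod{p-1}$. The exponents in the expansion of $\Tr(t)^{b'}$ involve no carries. The only one that is congruent to some $ip^d$ is $b'p^d$, and its coefficient is $1$. Hence $\widehat P(x)=P(x)$.
\end{IEEEproof}

\subsection{The Subspace Scheme}
\label{sec:curve}

\begin{fact}[Garcia and Stichtenoth \cite{gs}]
\label{fact:gs}
For every prime power $Q$ and every $j\ge1$, there is a function field over $\F_{Q^2}$ of genus at most $Q^j$ with at least $(Q-1)Q^j$ rational places.
\end{fact}

We now present the \textbf{subspace scheme}. It passes a curve through the inputs and replaces each point of the curve by a small subspace of $\V$. We write $\Lc(G)$ for the Riemann-Roch space of a divisor $G$.

\textbf{Input}: Points $X_1,\ldots,X_k\in\V$, a parameter $0<\epsilon<1$, and an affine-invariant class $\Fc$ of relative distance $\delta$ whose members have level degree at most $d$, where $d\ge1$.

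\textbf{Evaluation points}: Let $Q$ be the least power of $p$ with $Q\ge3+3p^{d+1}/\epsilon$. Let $\K=\F_{Q^2}$, and let $\beta_1,\ldots,\beta_\kappa$ be a basis of $\K$ over $\F_p$. Note that $\kappa\ge d+1$. Let $T=Q^j$ for the least $j\ge1$ with $Q^j\ge k$, so that $T\le Qk$.

In the function field of Fact~\ref{fact:gs}, choose distinct rational places $O_0,O_1,\ldots,O_k$ and a further set $\mathcal W$ of $(Q-3)T$ rational places. Put $G=3T\cdot O_0$. Since $\deg G-k$ is at least twice the genus, the Riemann-Roch theorem gives $\varphi_1,\ldots,\varphi_k\in\Lc(G)$ with $\varphi_i(O_{i'})=\mathbf 1[i=i']$ for $i,i'\in[k]$. Regarding the inputs as vectors in $\F_p^M$, set $z=\sum_i\varphi_iX_i\in\Lc(G)^M$. Then $z(O_i)=X_i$.

For each $W\in\mathcal W$, the scheme queries a \textit{block} of $q^\kappa$ points:
\[
\sum_{l=1}^{\kappa}c_l\Tr(\beta_l\,z(W))\in\V,\qquad(c_1,\ldots,c_\kappa)\in\F_q^\kappa.
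\]
The block lists the points of an $\F_q$-subspace of $\V$, each equally often, and contains $\Tr(tz(W))$ for every $t\in\K$. The number of workers is $w_0=q^\kappa|\mathcal W|\le q^\kappa Q^2k$.

\textbf{Decoding}: Call a block \textit{good} if less than a $\delta$ fraction of it is missing, and restore the missing values of each good block. For each $\sigma\in\Sigma$, let $P_\sigma=\mathbf 1[f=\sigma]$, and use \eqref{eq:lift} to compute $\widehat P_\sigma(z(W))$ for the good blocks. Interpolate the function $\widehat P_\sigma(z)$ and evaluate it at $O_1,\ldots,O_k$.

\begin{theorem}
\label{thm:scheme}
The subspace scheme tolerates any set of fewer than $(1-\epsilon)\delta w_0$ stragglers. Consequently, for a class $\Fc$ as above and for all $k$ and $s$,
\[
L_{k,s}(\Fc)\le q^\kappa Q^2k+\frac{s}{(1-\epsilon)\delta}.
\]
\end{theorem}

\begin{IEEEproof}
Suppose $f,g\in\Fc$ differ somewhere on a subspace $U$. Composing them with a linear projection onto $U$ gives distinct members of $\Fc$, so $f$ and $g$ differ on at least a $\delta$ fraction of $U$. Thus the received values determine each good block.

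With fewer than $(1-\epsilon)\delta w_0$ stragglers, the number of good blocks exceeds
\[
\epsilon|\mathcal W|\ge3p^{d+1}T=\deg(p^{d+1}G).
\]
By Lemma~\ref{lem:lift}, $\widehat P_\sigma(z)$ belongs to $\Lc(p^{d+1}G)$, so its values at these places determine it. Its value at $O_i$ is $\widehat P_\sigma(X_i)=\mathbf 1[f(X_i)=\sigma]$. This determines $f(X_i)$.

It follows that two members of $\Fc$ that differ on the inputs differ on at least $(1-\epsilon)\delta w_0$ queries. Repeating the whole list $\lfloor s/((1-\epsilon)\delta w_0)\rfloor+1$ times therefore protects against $s$ stragglers. The total length is at most $w_0+s/((1-\epsilon)\delta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:identity}(a), the members of $\Fc$ satisfy a common recovery identity of length $r$. Lemma~\ref{lem:identity}(c) gives $\delta\ge1/r$, and Theorem~\ref{thm:structure} bounds the level degrees. Theorem~\ref{thm:scheme} gives the number of workers, since $q^\kappa Q^2$ depends only on $q$, $d$, and $\epsilon$.
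\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:oblivious}]
By Lemma~\ref{lem:identity}(b) and Theorem~\ref{thm:structure}, the members of $\Fc$ have level degree at most some $d=d(q,a,s_0)\ge1$. Let $\mathcal P$ be the class of all functions $\F_q^k\to\Sigma$ of level degree at most $d$. It is affine-invariant by (P3), and its relative distance is at least $2^{-d}$ by (P4). By Theorem~\ref{thm:scheme} with $\epsilon=1/2$, the standard basis of $\F_q^k$ is protected for $\mathcal P$ by a list $\alpha_1,\ldots,\alpha_w$ with $w\le C(k+s)$.

Use these vectors as the rows of the encoding matrix. For any $f\in\Fc$ and any inputs, the function $c\mapsto f(\sum_ic_iX_i)$ belongs to $\mathcal P$. The workers return its values at the $\alpha_j$, and its values at the standard basis are the $f(X_i)$. So one decoder works for all inputs.
\end{IEEEproof}

\begin{remark}
A list that protects $X$ for $\Fc$ also protects it for tuples of functions from $\Fc$. The upper bounds thus extend to vector outputs of any length with the same constants.
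\end{remark}

\subsection{Coded Computation with Byzantine Workers}

Suppose that up to $b$ workers return arbitrary values, in addition to the $s$ stragglers. Decoding is possible exactly when any two functions that differ on the inputs differ on at least $s+2b+1$ queries. The optimal number of workers is then $L_{k,s+2b}(\Fc)$. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:main} apply with $s+2b$ in place of the number of stragglers.

\section{Function Classes Without Symmetry}
\label{sec:size}

So far, our lower bound for adaptive schemes has assumed affine invariance and $k\le m+1$. The schemes of \cite{rrg} show that larger batches can help. We now let $\V$ be any set of $n$ points and $\Fc$ be any class, and ask how large a batch must be before the overhead can be small. We consider one straggler, which is the easiest case for a scheme.

\begin{theorem}[Small overhead requires a large batch]
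\label{thm:size}
Let $\Fc$ be a class of functions from $n$ points to an alphabet of size $a$, and let $1\le k\le n$. Suppose that every set $X$ of $k$ points is protected against one straggler by a list, of some length $w$, that satisfies one of the following:
\begin{enumerate}
\item[(a)] $a=2$ and $w\le1.03k$;
\item[(b)] the list contains $X$ and $w<(1+1/a)k$;
\item[(c)] the output of each worker is determined by the outputs of the others, and $w<ak/(a-1)$.
\end{enumerate}
Then
\[
|\Fc|\le\sum_{i=0}^{k-1}\binom ni(a-1)^i.
\]
In particular, $k>\log|\Fc|/\log(an)$.
\end{theorem}

The proof shows that every real function of $k$ values of $f$ is a linear combination of functions of fewer values. Case (a) places no condition on the scheme, and it needs the following lemma.

\begin{lemma}
\label{lem:cube}
Let $k\ge1$, and let $\Psi:\{0,1\}^k\times\{0,1\}^w\to\mathbb R$ be orthogonal to every function of fewer than $k$ coordinates. Suppose that the $2^k$ slices $\psi_c=\Psi(c,\cdot)$ are all nonzero, and that the supports of distinct slices are at Hamming distance at least $2$. Then $w>1.03k$.
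\end{lemma}

\begin{IEEEproof}
Let $A$ be the adjacency matrix of the cube $\{0,1\}^w$. We first show that any nonzero $\psi$ with support $S$ satisfies
\begin{equation}
\label{eq:fk}
|\langle\psi,A\psi\rangle|\le\sqrt{w\log_2|S|}\;\|\psi\|^2.
\end{equation}
Normalize $\psi$, and draw $\xi$ from the distribution $\psi^2$. Let $\beta_i$ be the conditional probability that $\xi_i=1$ given the other coordinates $\xi_{-i}$. The edges in direction $i$ contribute at most $\E\,2\sqrt{\beta_i(1-\beta_i)}$ in absolute value. The binary entropy function satisfies $H_2(\beta)\ge4\beta(1-\beta)$, so this contribution is at most $\sqrt{H(\xi_i\mid\xi_{-i})}$. By the chain rule, $\sum_iH(\xi_i\mid\xi_{-i})\le H(\xi)\le\log_2|S|$. Cauchy-Schwarz now gives \eqref{eq:fk}.

Fix an integer $j\ge0$ with $\theta=2(k-j)-w>0$. Let $u$ be a real polynomial of degree at most $j$ on $\{0,1\}^k$. Then $\psi=\sum_cu(c)\psi_c$ is orthogonal to all functions of fewer than $k-j$ coordinates. Since $A$ has eigenvalue $w-2i$ on characters of weight $i$, we get $-\langle\psi,A\psi\rangle\ge\theta\|\psi\|^2$. The distance assumption removes all cross terms, so
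\begin{equation}
\label{eq:slices}
\sum_cu(c)^2\big(-\langle\psi_c,A\psi_c\rangle-\theta\|\psi_c\|^2\big)\ge0.
\end{equation}
The expression in parentheses is nonnegative for at least $\binom kj$ values of $c$. Otherwise some nonzero $u$ of degree at most $j$ would vanish at all such $c$, contradicting \eqref{eq:slices}. By \eqref{eq:fk}, each of these slices has support of size at least $2^{\theta^2/w}$. The supports are disjoint, so
\begin{equation}
\label{eq:count}
\log_2\binom kj+\frac{(2k-2j-w)^2}{w}\le w.
\end{equation}

Suppose $w\le1.03k$. The $T$-fold tensor power of $\Psi$ satisfies the hypotheses with parameters $Tk$ and $Tw$. Apply \eqref{eq:count} to it with $j=Tk/10$, divide by $Tk$, and let $T\to\infty$ through multiples of $10$. This gives $H_2(0.1)+0.77^2/1.03\le1.03$. But the left side exceeds $0.468+0.575>1.04$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:size}]
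Let $\Hc_j$ be the span of the real functions on $\Fc$ that depend on at most $j$ of the values $f(v)$. It is spanned by products of at most $j$ indicators $\mathbf 1[f(v)=\sigma]$ at distinct points $v$, where one symbol $\sigma$ may be omitted. Hence $\dim\Hc_j\le\sum_{i\le j}\binom ni(a-1)^i$. If $\Hc_k=\Hc_{k-1}$, then every product of at least $k$ indicators can be shortened, so $\Hc_{k-1}=\Hc_n=\mathbb R^{\Fc}$. This gives the bound on $|\Fc|$, which is at most $(an)^{k-1}$.

Suppose instead that $\Hc_k\ne\Hc_{k-1}$. Then there is a signed measure $\mu$ on $\Fc$ that annihilates $\Hc_{k-1}$ and has a nonzero marginal on some set $X$ of $k$ points. Let $Y$ be the list that protects $X$. Let $\psi:\Sigma^w\to\mathbb R$ be the image of $\mu$ under $f\mapsto f(Y)$. It is nonzero because $f(Y)$ determines $f(X)$, and it is orthogonal to all functions of fewer than $k$ coordinates.

Let $E_j$ be the operator that averages over coordinate $j$. The operators $I-E_j$ are commuting orthogonal projections. A joint eigenvector on which their sum has eigenvalue $i$ depends on only $i$ coordinates. Therefore
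\[
\sum_{j=1}^w\langle\psi,(I-E_j)\psi\rangle\ge k\|\psi\|^2.
\]
Each term is at most $\|\psi\|^2$. It equals $(1-1/a)\|\psi\|^2$ if no two points of the support of $\psi$ differ only in coordinate $j$. In case (c) this holds for every $j$, so $k\le(1-1/a)w$. In case (b) it holds whenever $Y_j\in X$, so $k\le w-k/a$. Both conclusions contradict the hypotheses.

In case (a), let $\Psi$ be the image of $\mu$ under $f\mapsto(f(X),f(Y))$. It is orthogonal to all functions of fewer than $k$ coordinates. Its marginal on $\{0,1\}^k$ is therefore a nonzero multiple of the parity character, so every slice is nonzero. Since $Y$ protects $X$, distinct slices have supports at distance at least $2$. Lemma~\ref{lem:cube} gives $w>1.03k$, a contradiction.
\end{IEEEproof}

\begin{remark}
Suppose $\Sigma$ is a field and $\Fc$ is linear over it. Then a shortest protecting list has the recovery property in (c). Indeed, suppose that some $f_0\in\Fc$ is nonzero at the $j$th query only. It must vanish on $X$, and subtracting multiples of it shows that the $j$th query can be deleted. Thus, for linear classes over $\F_2$, the bound holds as soon as $L_{k,1}(\Fc)<2k$. In this form it can hold with equality. One example is the class of linear forms on $\F_2^m\setminus\{0\}$, with $k=2$ and $w=3$. Another is the dual of the binary Golay code, with $n=23$, $k=4$, and $w=7$.
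\end{remark}

\section{Conclusion}

We showed that, for affine-invariant classes over a fixed field and alphabet, the locality of the associated code decides whether coded computation with constant overhead is possible. Large locality makes replication optimal for up to $m+1$ inputs. Bounded locality gives $O(k+s)$ workers, and it occurs only for functions described by polynomials of bounded degree. For Boolean classes without symmetry, vanishing overhead requires a batch about as large as a description of the function.

Two quantitative questions remain. The constant in Theorem~\ref{thm:main}(b) comes from a regularity argument, so we make no claim that the resulting scheme is practical. We do not know whether this constant can be made polynomial in the locality, or independent of the alphabet. We also do not know whether the condition $w\le1.03k$ in Theorem~\ref{thm:size} can be relaxed to $w<2k$.

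\end{document}
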